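# Robust Learning of Halfspaces: Faster Improper Algorithms and Tight Proper Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agnostic learning of halfspaces when test points may be perturbed adversarially in the $\ell_p$-norm. The learner competes with the best halfspace at radius $\gamma$ and is evaluated at radius $0.99\gamma$. For $p\ge2$, the fastest known algorithms are proper and take time exponential in $1/\gamma^2$. Diakonikolas, Kane and Manurangsi (2020) asked whether improper learners can be significantly faster.

We show that they can. Our learners achieve approximation ratio $1.01$ in time $d^{O(1/\gamma)}\mathrm{poly}(1/\epsilon)$ for $p=\infty$, and in time $2^{\tilde O(1/\gamma)}\mathrm{poly}(d/\epsilon)$ for each $1<p<\infty$. Under the randomized Exponential Time Hypothesis, the leading factors for proper learners must be $d^{\Omega(1/\gamma^2)}$ and $2^{\Omega(\gamma^{-\max\{2,\,p/(p-1)\}})}$ respectively. These lower bounds are tight for $p\geq2$. They hold for every constant approximation ratio, even when the output need not be robust, and so resolve three further questions from the same work.

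## 1 Introduction

### 1.1 Background and Problem Definition

A classifier is adversarially robust at an example if it labels a whole neighborhood of that example correctly. For a halfspace $h_w(x)=\mathrm{sign}(\langle w,x\rangle)$, robustness amounts to a margin condition. This makes halfspaces the basic case in which to ask how much computation robust learning requires.

Fix $1<p\le\infty$ and let $1/p+1/q=1$. Let $\mathbb B_p$ be the unit $\ell_p$-ball of $\mathbb R^d$. The learner draws independent samples from an arbitrary distribution $\mathcal D$ on $\mathbb B_p\times\{\pm1\}$. The *robust error* of $h:\mathbb R^d\to\{\pm1\}$ at radius $\rho$ is
$$R_\rho(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z:\ \|z\|_p\le\rho,\ h(x+z)\ne y\big].$$
Put $\mathrm{err}_\gamma(w)=\Pr_{\mathcal D}[y\langle w,x\rangle\le\gamma]$ and $\mathrm{OPT}_\gamma=\inf_{w\in\mathbb B_q}\mathrm{err}_\gamma(w)$. Up to the treatment of ties, $\mathrm{OPT}_\gamma$ is the least robust error of a halfspace at radius $\gamma$.

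An *$(\alpha,\nu)$-learner* outputs, with probability at least $9/10$, a hypothesis $h$ such that
$$R_{(1-\nu)\gamma}(h)\le\alpha\cdot\mathrm{OPT}_\gamma+\epsilon .$$
Its running time also bounds the time needed to evaluate $h$. The learner is *proper* if $h=h_w$ for some $w\in\mathbb R^d$. When $\nu=1$, only the zero-one error of $h$ is measured.

### 1.2 Related and Prior Work

Proper learning with a Euclidean margin was studied by Ben-David and Simon [BS00]. Diakonikolas, Kane and Manurangsi [DKM19] achieved any constant ratio $\alpha>1$ in time $2^{\tilde O(1/\gamma^2)}\mathrm{poly}(d/\epsilon)$ and noted that their output can be made $\ell_2$-robust. They also proved a lower bound of $2^{(1/\gamma)^{2-o(1)}}$ under the Exponential Time Hypothesis (ETH) [IP01].

The work closest to ours is their later paper [DKM20] on $\ell_p$-perturbations. For constants $\alpha>1$ and $\nu>0$, it gives proper learners with running time $2^{O(p/\gamma^2)}\mathrm{poly}(d/\epsilon)$ for $2\le p<\infty$, and $d^{O(1/\gamma^2)}\mathrm{poly}(1/\epsilon)$ for $p=\infty$. It shows that the latter exponent is optimal for proper learners under Gap-ETH, for one small constant $\nu$ and a ratio $\alpha<2$. Its first open question is whether improper learners can be significantly faster. It also asks whether the lower bound extends to $\nu=1$, whether it extends to large $\alpha$, and whether it follows from ETH.

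For the zero-one error, improper learners with running time exponential in $\tilde O(1/\gamma)$ have long been known [SSS11, BS12]. They fit low-degree polynomials, which need not be robust. Randomized smoothing [CRK19] provides $\ell_2$-robustness, but loses a polynomial factor in $d$ when $p>2$ [BDMZ20].

Efficient robust learners are known under random label noise [MGDS20] and, for $\ell_2$, under log-concave marginals [LV25]. Semidefinite programming has been used to certify and train robust classifiers by relaxing the adversary's problem [RSL18, ADV19]. We instead relax the choice of the halfspace. Improper learning is known to help robust learning statistically [MHS19], and to help computationally for polyhedra with a margin [PV26].

### 1.3 Our Contributions

Our first result answers the question about improper learners.

**Theorem 1.1.** *For all $\delta,\nu,\gamma\in(0,1)$ there is a $(1+\delta,\nu)$-learner with running time*

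*(a) $d^{\,O(\log(2/\delta)/(\nu\gamma))}\cdot\mathrm{poly}(1/\epsilon)$, if $p=\infty$;*

*(b) $\big(\tfrac{2}{\delta\nu\gamma}\big)^{O((p+q)\log(2/\delta)/(\nu\gamma))}\cdot\mathrm{poly}(d/\epsilon)$, if $1<p<\infty$.*

Our second result shows that no proper learner achieves these bounds. Write $\bar q=\max\{2,q\}$.

**Theorem 1.2.** *Assume the randomized ETH, and let $\alpha\ge1$ be any constant.*

*(a) Let $p=\infty$. There are $c,\gamma_0>0$, depending only on $\alpha$, such that for each fixed $\gamma\le\gamma_0$ no proper $(\alpha,1)$-learner runs in time $O(d^{c/\gamma^2})\cdot\mathrm{poly}(1/\epsilon)$.*

*(b) Let $1<p<\infty$. There is $c=c(\alpha,p)>0$ such that no proper $(\alpha,1)$-learner runs in time $2^{c/\gamma^{\bar q}}\cdot\mathrm{poly}(d/\epsilon)$ for all $d,\gamma,\epsilon$.*

For $p\ge2$ this matches the algorithms of [DKM20], and part (a) answers all three of their lower bound questions. For $p<2$ the cost of properness is larger still: the proper exponent is $\Omega(\gamma^{-q})$, whereas the improper exponent remains $\tilde O(1/\gamma)$.

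**Remark 1.3.** When $\alpha$ is close to one, a standard argument [KKMS08] shows that statistical query algorithms cannot substantially improve Theorem 1.1(a). Let $k$ be the largest odd integer below $1/\gamma$, and label a uniform point of $\{\pm1\}^d$ by a parity of $k$ coordinates. The majority of those coordinates, or its negation, witnesses $\mathrm{OPT}_\gamma\le1/2-\Omega(\sqrt\gamma)$. If $\delta$ and $\epsilon$ are small multiples of $\sqrt\gamma$, the learner therefore weakly learns the parity. For large $d$ this has statistical query complexity $d^{\Omega(1/\gamma)}$ [BFJ+94]. Our running time for these parameters and constant $\nu$ is $d^{O(\log(1/\gamma)/\gamma)}$.

### 1.4 Our Techniques

**Overview of Algorithms.** We replace the weight vector by a pseudo-expectation $L$ over weight vectors, as in the moment hierarchy [Las01]. Predictions use the score $L[P(\langle w,x\rangle)]$, where $P$ approximates the sign function and has degree $O(1/\gamma)$. We choose $P$ so that its derivative is a square. Its monotonicity then survives the relaxation, and one linear function of $L$ bounds the score over an entire ball of perturbations. This gives time $d^{O(1/\gamma)}$ for $p=\infty$.

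To remove $d$ from the base for finite $p$, we use the main algorithmic idea of [DKM19]. They observe that the mistakes of a suboptimal hypothesis correlate with the undiscovered part of the optimal vector $w^*$. The second moment matrix of the mistakes has trace at most one, so a few of its eigenvectors capture a definite amount of $w^*$. Since $w^*$ has bounded norm, the number of such stages is independent of $d$ and $\epsilon$.

We change this argument in three ways.

1. Their algorithm guesses the captured part of $w^*$, at a cost of $2^{\tilde O(1/\gamma^2)}$. Ours only locates that part and lets the relaxation do the search.
2. Our current hypothesis is not a halfspace, so we replace its set of mistakes by the dual weights of the relaxation.
3. Orthogonal projections do not preserve $\ell_p$-robustness. We use the coordinatewise $p$-th moments of the reweighted data, whose sum plays the role of the trace, and sample small sets of coordinates according to them.

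The final classifier averages over many sampled sets, so that no perturbation has a large effect on more than a few. Voting over random coordinate sets was used for sparse perturbations in [LF20].

**Overview of Computational Lower Bounds.** We follow the reduction of [DKM19], which builds on [ABSS97]. Each label selected by a solution costs one misclassified example, and a constant coordinate shifts the constraints to create a margin. Their gap comes from a PCP, whose superlinear size weakens the exponent.

We obtain the gap from a tensor code of constant rate. There is room for $2^{o(n)}$ examples, which is enough to describe the convex hull of the legal labelings of any five rows and columns. A solution that selects few labels on average then has a short list of codewords in *every* row, and these lists can be aligned into a satisfying assignment. Gaps without PCPs appear in a different form in [BK22], and [BHI+24] uses codes to obtain exponential hardness of approximation from ETH.

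The resulting instance has its solution in a cube of dimension $O(n)$. For $p=\infty$ we place this cube in the $\ell_1$-ball using the majority random access code (see [ALMO08]), which stores $\Theta(\log d/\gamma^2)$ bits at margin $\gamma$.

### 1.5 Preliminaries

We take $d\geq2$ and $\mathrm{sign}(0)=1$. We write $(u)_+=\max\{u,0\}$, and $\mathrm{clip}(u)$ for the point of $[-1,1]$ nearest to $u$. For a sample $S$, we use $\mathbf E_S$ and $\mathrm{err}^S_\gamma$ for empirical averages and empirical margin errors. Our convex programs have bounded semidefinite descriptions and are solved to small additive error by the ellipsoid method [GLS88].

**Fact 1.4.** *Let $1<p<\infty$, and let $Y_1,\dots,Y_N$ be independent copies of a random variable $Y$ with $\mathbf E|Y|^p\le K^p$. Then $\mathbf E\big|\frac1N\sum_iY_i-\mathbf EY\big|\le2KN^{-1/\bar q}$.*

*Proof.* Let $t=\min\{p,2\}$, so that $1-1/t=1/\bar q$. By symmetrization and Jensen's inequality,
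$$\mathbf E\Big|\sum_i(Y_i-\mathbf EY)\Big|\le2\,\mathbf E\Big(\sum_iY_i^2\Big)^{1/2}\le2\,\mathbf E\Big(\sum_i|Y_i|^t\Big)^{1/t}\le2KN^{1/t}.\qquad\square$$

## 2 Efficient Improper Robust Learning of Halfspaces

Throughout this section, set
$$\eta=\delta/20,\qquad\theta=\nu\gamma/8,\qquad\rho=(1-\nu)\gamma,\qquad r=\gamma-3\theta,\qquad b=1-10\eta .$$
Since $4\theta\le\nu/2$ and $b=1-\delta/2$, we have
$$(1+4\theta)\rho\le\gamma-4\theta\le r\qquad\text{and}\qquad1/b\le1+\delta.\tag{1}$$
Fix $w^*\in\mathbb B_q$ with $\mathrm{err}_\gamma(w^*)\le\mathrm{OPT}_\gamma+\epsilon$. It suffices to prove Theorem 1.1 with additive error $O(\epsilon)$.

### 2.1 Warm-Up: The Algorithm for $p=\infty$

We first construct the polynomial.

**Lemma 2.1.** *There is a polynomial $g$ of degree $s=O(\log(1/\eta)/\theta)$ such that $P(u)=\int_0^ug(t)^2\,dt$ is odd, $|P|\le1$ on $[-3,3]$, and $P\ge1-\eta$ on $[\theta,3]$.*

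*Proof.* Let $A$ be the least odd integer with $A\ge6/\theta$, and let $\ell=\lceil\log_4(9/\eta)\rceil$. The identity
$$g_0(3\sin\phi)=\Big(\frac{\sin A\phi}{A\sin\phi}\Big)^{\ell}$$
defines an even polynomial $g_0$ of degree $(A-1)\ell$.

Write $u=3\sin\phi$ with $0\le\phi\le\pi/2$, so that $\phi\le u$. For $u\le1/(A\ell)$, the ratio above is at least $1-(A\phi)^2/6\ge1-1/(6\ell^2)$, and hence $g_0(u)^2\ge2/3$. Thus $I:=\int_0^3g_0^2\ge2/(3A\ell)$.

On $(0,3]$ we also have $|g_0(u)|\le(3/(Au))^\ell$. Therefore
$$\int_\theta^3g_0^2\le\frac{3}{A(2\ell-1)}\Big(\frac3{A\theta}\Big)^{2\ell-1}\le\frac{6\cdot4^{-\ell}}{A\ell}\le\eta I .$$
Take $g=g_0/\sqrt I$. $\square$

**Definition 2.2.** Let $\mathcal K=\{u:a_1(u)\ge0,\dots,a_k(u)\ge0\}$ be a polytope with nonempty interior, whose coordinates are bounded in magnitude by $B\ge1$. Put $a_0=1$. We denote by $\mathcal L(\mathcal K)$ the set of linear functionals $L$ on polynomials of degree at most $2s+1$ such that:

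- $L[1]=1$, and $|L[f]|\le B^{2s+1}$ for every monomial $f$;
- $L[a_if^2]\ge0$ for all $0\le i\le k$ and all $f$ of degree at most $s$.

This set is compact and convex, and contains evaluation at each point of $\mathcal K$. It is described by $k+1$ semidefinite constraints of size $(1+\dim\mathcal K)^{O(s)}$, together with the bounds on monomials.

**Lemma 2.3.** *Let $a,a'$ be affine functions with $a\le a'$ on $\mathcal K$. Then $L[P(a)]\le L[P(a')]$ for every $L\in\mathcal L(\mathcal K)$.*

*Proof.* By Farkas' lemma, $a'-a$ is a nonnegative combination of $a_0,\dots,a_k$. Hence $L[(a'-a)f^2]\ge0$ whenever $\deg f\le s$. Now apply $L$ to the polynomial identity
$$P(a')-P(a)=\int_0^1(a'-a)\,g\big(a+t(a'-a)\big)^2\,dt.\qquad\square$$

Both of our algorithms optimize over families of the following kind.

**Definition 2.4.** A *certified family* is a compact convex set $\mathcal L\subseteq\mathbb R^D$ with a score $H_L(x)$ and a certificate $C_L(x,y)$ for each $L\in\mathcal L$. The certificate must be affine in $L$ and satisfy
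$$yH_L(x+z)\ge C_L(x,y)\qquad\text{for all }x\in\mathbb B_p,\ y\in\{\pm1\},\ \|z\|_p\le\rho .$$
The *loss* of $L$ on a sample $S$ is $\Phi_S(L)=\mathbf E_S[(b-C_L(x,y))_+]$.

We convert a score into a classifier by choosing a threshold, as in [KKMS08].

**Lemma 2.5.** *Fix a certified family. A sample $S$ of size $O((D+\log(1/\omega))/\epsilon^2)$ has the following properties with probability at least $1-\omega$.*

1. *$\mathrm{err}^S_\gamma(w^*)\le\mathrm{OPT}_\gamma+2\epsilon$.*
2. *From any $L\in\mathcal L$ one can compute $\tau$ such that $h=\mathrm{sign}(H_L-\tau)$ has $R_\rho(h)\le\Phi_S(L)/(2b)+\epsilon$.*

*Proof.* The first property is Hoeffding's inequality.

If $C_L(x,y)>y\tau$, then $h$ is correct on the whole ball of radius $\rho$ around $x$. So $R_\rho(h)$ is at most the probability of the event $\{C_L(x,y)\le y\tau\}$. For fixed $(x,y)$ and uniform $\tau\in[-b,b]$, this event has probability at most $(b-C_L(x,y))_+/(2b)$. Some $\tau$ therefore makes its frequency in $S$ at most $\Phi_S(L)/(2b)$, and such a $\tau$ can be found by sorting.

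These events are linear threshold functions of $D+2$ fixed features of $(x,y)$. By the VC inequality, all their frequencies are within $\epsilon$ of their probabilities. $\square$

*Proof of Theorem 1.1(a).* Let $\mathcal K=\{u\in\mathbb R^{2d}:u\ge0,\ \sum_iu_i\le1\}$. The map $w(u)_i=u_i-u_{d+i}$ sends $\mathcal K$ onto $\mathbb B_1$. For $L\in\mathcal L(\mathcal K)$ define
$$H_L(x)=L[P(\langle w(u),x\rangle)],\qquad C_L(x,y)=L[P(y\langle w(u),x\rangle-r)] .$$
If $\|z\|_\infty\le\rho$, then $y\langle w(u),x+z\rangle\ge y\langle w(u),x\rangle-r$ on $\mathcal K$. Since $P$ is odd, Lemma 2.3 shows that this family is certified.

Let $L^*$ be evaluation at a preimage of $w^*$. Its certificate is always at least $-1$, and is at least $1-\eta\ge b$ whenever $y\langle w^*,x\rangle>\gamma$. Thus $\Phi_S(L^*)\le2\,\mathrm{err}^S_\gamma(w^*)$.

The learner minimizes $\Phi_S$ to within $\epsilon$ and applies Lemma 2.5 with $\omega=1/10$. By (1), its robust error is at most $(1+\delta)\mathrm{OPT}_\gamma+O(\epsilon)$. Here $D=d^{O(s)}$, so the running time is $d^{O(s)}\mathrm{poly}(1/\epsilon)$. $\square$

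### 2.2 Certified Families from Few Coordinates

From now on $1<p<\infty$. Set
$$\kappa=\eta\theta,\qquad T=\lfloor\kappa^{-q}\rfloor+1,\qquad K=2\kappa^{-p}.$$
A probability vector $\mu$ on $[d]$ *dominates* $w$ if $|w_j|^q\le K^q\mu_j$ for all $j$. The next proposition shows that a dominating vector is all the learner needs to know about $w$.

**Proposition 2.6.** *Let $\mu$ have all entries at least $1/(dT)$, and suppose it dominates $w\in\mathbb B_q$. Given only $\mu$, one can sample a family with a semidefinite description of size $\mathrm{poly}(d)\,\kappa^{-O((p+q)s)}$ that has the following property. With probability at least $1-1/(100T)$, the family is certified and contains an element $L^w$ satisfying*
$$b-C_{L^w}(x,y)\le2\cdot\mathbf 1\big[y\langle w,x\rangle<\gamma-\theta\big]-4\eta\qquad\text{for all }x\in\mathbb B_p,\ y\in\{\pm1\}.\tag{2}$$

*Proof.* Write $\tilde x_j=x_j\mu_j^{-1/p}$ and $\tilde w_j=w_j\mu_j^{-1/q}$. For $x\in\mathbb B_p$ and $j\sim\mu$,
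$$\mathbf E|\tilde x_j|^p\le1,\qquad\mathbf E|\tilde w_j|^q\le1,\qquad\mathbf E[\tilde w_j\tilde x_j]=\langle w,x\rangle,\qquad|\tilde w_j|\le K .$$

**The polytope.** Let $N=\lceil(24K/\kappa)^{\bar q}\rceil$. By interpolation, there is a convex piecewise linear function $\psi$ with $O(qK^q/\theta)$ pieces such that $|v|^q\le\psi(v)\le|v|^q+\theta$ on $[-K,K]$. Define
$$\mathcal K=\Big\{(v,t)\in\mathbb R^{2N}:\ |v_i|\le K,\ \ t_i\ge\psi(v_i),\ \ \tfrac1N\textstyle\sum_it_i\le1+2\theta\Big\}.$$

A *view* is a sequence $J=(j_1,\dots,j_N)$ of independent draws from $\mu$. It assigns to each $x\in\mathbb R^d$ the linear function $a_J(x)=\frac1N\sum_iv_i\tilde x_{j_i}$ on $\mathcal K$.

Let $\varphi(c)=\max_{|v|\le K}(vc-|v|^q/q)$. This function is even and $K$-Lipschitz. By Young's inequality, $0\le\varphi(c)\le\min\{|c|^p/p,\,K|c|\}$. We call $J$

- *tame for $x$* if $\frac1N\sum_i\varphi(\tilde x_{j_i})\le\frac1p+2\theta$;
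- *faithful for $x$* if $\frac1N\sum_i|\tilde w_{j_i}|^q\le1+\theta$ and $\big|\frac1N\sum_i\tilde w_{j_i}\tilde x_{j_i}-\langle w,x\rangle\big|\le\theta$.

Tameness does not depend on $w$, so the learner can test it. If $J$ is tame for $x$, the inequality $|vc|\le|v|^q/q+\varphi(c)$ gives
$$|a_J(x)|\le\frac{1+2\theta}q+\frac1p+2\theta\le1+4\theta\qquad\text{on }\mathcal K.\tag{3}$$

**Claim 2.7.** *Draw $M=O(\eta^{-2}d\log(dKT/\theta))$ independent views. With probability at least $1-1/(100T)$, for every $x\in\mathbb B_p$, at least $(1-\eta)M$ of them are both tame and faithful for $x$.*

*Proof.* First fix $x$. Both $\varphi(\tilde x_j)$ and $\tilde w_j\tilde x_j$ have $p$-th absolute moment at most $K^p$. By Fact 1.4, their averages over a view deviate from their means by at most $\kappa/12$ in expectation. The same holds for $|\tilde w_j|^q$, because its variance is at most $K^q$ and $(K^q/N)^{1/2}\le\kappa/24$. By Markov's inequality, all three deviations are at most $\theta/2$ with probability at least $1-\eta/2$.

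Now take an $\ell_p$-net of $\mathbb B_p$ with mesh $\Delta=\theta/(4KdT)$ and size at most $(3/\Delta)^d$. Apply Hoeffding's inequality and a union bound. With the stated probability, each net point has at least $(1-\eta)M$ views with all three deviations at most $\theta/2$.

Moving $x$ by $\Delta$ changes each $\tilde x_j$ by at most $dT\Delta$. It therefore changes $\langle w,x\rangle$, and each of the two averages involving $x$, by at most $\theta/4$. This extends the conclusion to all of $\mathbb B_p$. $\square$

**The family.** Assume that the conclusion of Claim 2.7 holds, and write $a_m$ for the function attached to the $m$-th view. For $L=(L_1,\dots,L_M)\in\mathcal L(\mathcal K)^M$, put $c_m=L_m[P(y\,a_m(x)-r)]$ and define
$$H_L(x)=\frac1M\sum_{m=1}^M\mathrm{clip}\big(L_m[P(a_m(x))]\big),\qquad C_L(x,y)=\frac1M\sum_{m\text{ tame for }x}c_m\;-\;3\eta .$$
The certificate is affine in $L$. Since $pq=p+q$, both $N$ and the number of inequalities defining $\mathcal K$ are $\kappa^{-O(p+q)}$. This gives the stated size.

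**The family is certified.** Let $x\in\mathbb B_p$ and $\|z\|_p\le\rho$. If view $m$ is tame for $x$, then $-3\le y\,a_m(x)-r\le3$ on $\mathcal K$ by (3). Lemma 2.3 then gives $c_m\in[-1,1]$.

If view $m$ is tame for $z/\rho$, then $y\,a_m(z)\ge-r$ on $\mathcal K$ by (1) and (3). Lemma 2.3 then gives $y\,L_m[P(a_m(x+z))]\ge c_m$.

Each tameness condition fails for at most $\eta M$ views. As clipping is odd and nondecreasing,
$$yH_L(x+z)\ge\frac1M\sum_{m=1}^M\mathrm{clip}(c_m)-2\eta\ge C_L(x,y).$$

**The element $L^w$.** For each view, set $v_i=\tilde w_{j_i}$ and $t_i=\psi(v_i)$. Let $L^w_m$ be evaluation at $(v,t)$ if this point lies in $\mathcal K$, and at an arbitrary point of $\mathcal K$ otherwise. A faithful view always falls under the first case.

Suppose $y\langle w,x\rangle\ge\gamma-\theta$. In each view that is tame and faithful for $x$, the argument of $P$ is at least $\gamma-2\theta-r=\theta$ and at most $3$, so $c_m\ge1-\eta$. Hence
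$$C_{L^w}(x,y)\ge(1-\eta)^2-\eta-3\eta\ge b+4\eta .$$
For every other example, $C_{L^w}(x,y)\ge-1-3\eta$, so $b-C_{L^w}(x,y)\le2-7\eta$. This proves (2). $\square$

### 2.3 Main Algorithm: Locating the Weight Vector in Stages

It remains to find a vector $\mu$ that dominates the relevant part of $w^*$. The loss minimization problem is the game
$$\min_L\Phi_S(L)=\min_L\ \max_{\lambda:S\to[0,1]}\mathbf E_S[\lambda\cdot(b-C_L)] .$$
Its payoff is affine in each argument, and both strategy sets are compact and convex. Solving it for both players gives a pair $(L,\lambda)$ such that
$$\mathbf E_S[\lambda\cdot(b-C_{L'})]\ge\Phi_S(L)-\epsilon\qquad\text{for every }L'\text{ in the family}.\tag{4}$$

> **Algorithm 1: Robust learner for $1<p<\infty$**
>
> 1. Set $\pi^{(1)}=(1/d,\dots,1/d)$.
> 2. For $t=1,\dots,T$:
>    - Sample the family of Proposition 2.6 for $\mu=\pi^{(t)}/\|\pi^{(t)}\|_1$.
>    - Draw a fresh sample $S$ as in Lemma 2.5, with $\omega=1/(100T)$.
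>    - Compute $(L,\lambda)$ satisfying (4). Record the loss $\Phi_S(L)$ and the hypothesis given by Lemma 2.5.
>    - Set $\sigma_j=\mathbf E_S[\lambda|x_j|^p]/\mathbf E_S[\lambda]$ for each $j$, or $\sigma=0$ if $\lambda\equiv0$.
>    - Set $\pi^{(t+1)}=\pi^{(t)}+\sigma$.
> 3. Return the recorded hypothesis of smallest loss.

Since the examples lie in $\mathbb B_p$, we have $\sum_j\sigma_j\le1$ in each stage. Thus $\|\pi^{(t)}\|_1\le T$ for $t\le T$, and every entry of $\mu$ is at least $1/(dT)$.

For the analysis, define the increasing sets of *captured* coordinates
$$A_t=\{j:\ |w^*_j|^q\le\kappa^{-p}\pi^{(t)}_j\}.$$
Let $w^{(t)}$ equal $w^*$ on $A_t$ and zero elsewhere. Because $\kappa^{-p}T\le2\kappa^{-pq}\le K^q$, the vector $\mu$ of stage $t$ dominates $w^{(t)}$.

Both $\mu$ and $w^{(t)}$ are determined before stage $t$ begins. With probability at least $9/10$, the conclusions of Proposition 2.6 (for $w^{(t)}$) and Lemma 2.5 therefore hold in all stages. We assume this from now on.

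Say that a stage *fails* if $\Phi_S(L)>2\,\mathrm{err}^S_\gamma(w^*)+\epsilon$. The following lemma is our counterpart of the progress argument in [DKM19, Section 2.2].

**Lemma 2.8.** *If stage $t$ fails, then $\sum_{j\in A_{t+1}\setminus A_t}|w^*_j|^q>\kappa^q$.*

*Proof.* Let $e=w^*-w^{(t)}$. If $y\langle w^{(t)},x\rangle<\gamma-\theta$, then either $y\langle w^*,x\rangle\le\gamma$ or $|\langle e,x\rangle|>\theta$. Apply (4) to $L'=L^{w^{(t)}}$ and use (2):
$$\Phi_S(L)-\epsilon\le2\,\mathrm{err}^S_\gamma(w^*)+2\,\mathbf E_S\big[\lambda\,\mathbf 1[|\langle e,x\rangle|>\theta]\big]-4\eta\,\mathbf E_S[\lambda].$$
Since the stage fails, $\mathbf E_S\big[\lambda\,\mathbf 1[|\langle e,x\rangle|>\theta]\big]>2\eta\,\mathbf E_S[\lambda]$. In particular $\lambda\not\equiv0$. Jensen's inequality now gives
$$2\kappa<\frac{\mathbf E_S[\lambda\,|\langle e,x\rangle|]}{\mathbf E_S[\lambda]}\le\sum_{j\notin A_t}|w^*_j|\,\sigma_j^{1/p}.$$

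For $j\notin A_{t+1}$ we have $\sigma_j\le\pi^{(t+1)}_j<\kappa^p|w^*_j|^q$. As $1+q/p=q$, the $j$-th term of the sum is at most $\kappa|w^*_j|^q$. These terms total at most $\kappa$, so the terms with $j\in A_{t+1}\setminus A_t$ total more than $\kappa$. Hölder's inequality and $\sum_j\sigma_j\le1$ give the result. $\square$

*Proof of Theorem 1.1(b).* The sets $A_{t+1}\setminus A_t$ are disjoint, $\|w^*\|_q\le1$, and $T\kappa^q>1$. By Lemma 2.8, some stage does not fail. Its loss is at most $2\,\mathrm{OPT}_\gamma+5\epsilon$, and the selected stage has no larger loss. By Lemma 2.5 and (1), the output satisfies
$$R_\rho(h)\le(1+\delta)\,\mathrm{OPT}_\gamma+6\epsilon .$$
There are $T\le2\kappa^{-q}$ stages, each taking time $\mathrm{poly}(d/\epsilon)\,\kappa^{-O((p+q)s)}$. Substituting $\kappa=\delta\nu\gamma/160$ and $s=O(\log(2/\delta)/(\nu\gamma))$ gives the stated running time. $\square$

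## 3 Computational Hardness Results

The randomized ETH asserts that, for some $s_0>0$, no bounded-error randomized algorithm decides $n$-variable 3SAT in time $O(2^{s_0n})$. We first reduce 3SAT to a margin problem whose intended solution lies in a cube, and then transfer that problem to each norm. Auxiliary notation in this section is independent of Section 2.

### 3.1 Reduction from 3SAT

**Theorem 3.1.** *For every integer $\alpha\ge1$ there are a constant $\beta>0$ and an algorithm running in time $2^{O(\sqrt n\log n)}$ with the following behavior. Given a 3CNF formula on $n$ variables, it either correctly declares the formula unsatisfiable, or outputs a number $\kappa$ and an explicit distribution $\mathcal D_0$ on $\{a\in\mathbb R^m:\|a\|_1\le1\}\times\{\pm1\}$ such that:*

- *(Completeness) If the formula is satisfiable, some $z\in\{0,1\}^m$ has $\Pr_{\mathcal D_0}[y\langle z,a\rangle<\beta/3]\le\kappa$.*
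- *(Soundness) If it is unsatisfiable, every $h_z$ with $z\in\mathbb R^m$ has zero-one error greater than $2\alpha\kappa$.*
- *(Parameters) $m=O(n)$ and $\kappa\ge2^{-O(\sqrt n\log n)}$.*

*The implicit constants depend only on $\alpha$.*

*Proof.* Set $\ell=320\alpha$, $\zeta=1/(100\ell^2)$ and $\xi=1/(100\ell)$. Let $\mathbb F$ be the field of size $2^{2/\zeta}$, and put $\beta=\xi/(4|\mathbb F|)$. Let $k=\lceil\sqrt n\rceil$ and $M=2k/\zeta$.

**The code.** We use a linear code $C\subseteq\mathbb F^M$ of dimension $k$ in which distinct codewords agree in at most $\zeta M$ positions. The Gilbert–Varshamov greedy procedure finds one in time $2^{O(M)}$. Indeed, at dimension $j<k$, at most $|\mathbb F|^j\,2^M\,|\mathbb F|^{(1-\zeta)M}<|\mathbb F|^M$ vectors agree with some codeword in more than $\zeta M$ positions, and any other vector can be added to the basis. After permuting positions, the first $k$ symbols of a codeword are its message.

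Place the variables in distinct cells of the top-left $k\times k$ block of an $M\times M$ grid. A *line* is a row or a column, and a *window* is a nonempty collection of at most five lines. A labeling of the cells of a window by elements of $\mathbb F$ is *legal* if:

- each of the window's lines is a codeword; and
- each clause whose variables all lie in the window is satisfied, reading nonzero symbols as true.

If some window has no legal labeling, we declare the formula unsatisfiable.

**The distribution.** There is one coordinate $(u,\sigma)$ for each cell $u$ and symbol $\sigma$, and one extra coordinate $*$. Hence $m=|\mathbb F|M^2+1=O(n)$. We write $e^{(u,\sigma)}$ and $e^*$ for the standard basis vectors, and identify a labeling $Y$ with $\mathbf 1_Y=\sum_ue^{(u,Y_u)}$.

Let $Q=\lceil5M|\mathbb F|/\beta\rceil$. For a window $W$, let $\mathcal N_W$ consist of the vectors supported on its coordinates that have $\ell_1$-norm at most one and entries in $\frac1Q\mathbb Z$. Define $f_W(a)=\max_Y\langle a,\mathbf 1_Y\rangle$, where $Y$ ranges over the legal labelings of $W$.

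We create three types of examples:

1. *Positivity:* $(-\frac13e^*,\,-1)$.
2. *Window:* $\big(\frac13((f_W(a)+\beta)e^*-a),\,+1\big)$, for each window $W$ and each $a\in\mathcal N_W$.
3. *Selection:* $\big(\frac13(e^{(u,\sigma)}-\beta e^*),\,-1\big)$, for each $(u,\sigma)$.

All these points have $\ell_1$-norm at most one. Give each selection example weight $1$, and every other example weight $2\alpha M^2+1$. Let $Z$ be the total weight, obtain $\mathcal D_0$ by normalizing, and set $\kappa=M^2/Z$.

There are $O(M^5)$ windows. Each has $2^{O(M)}$ labelings and $|\mathcal N_W|=2^{O(M\log M)}$. This gives the bounds on the running time and on $\kappa$.

**Completeness.** Write a satisfying assignment as a $k\times k$ zero-one matrix. Encode its rows and then all columns with $C$. By linearity, every line of the resulting matrix $Y$ is a codeword. So $Y$ is legal on every window, and the formula is not declared unsatisfiable.

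The vector $z=e^*+\mathbf 1_Y$ has margin at least $\beta/3$ on every example except the $M^2$ selection examples indexed by $(u,Y_u)$.

**Soundness.** Suppose $h_z$ has error at most $2\alpha\kappa$. We construct a satisfying assignment.

All positivity and window examples must be classified correctly. Thus $z_*>0$, and we rescale so that $z_*=1$. The sets $S_u=\{\sigma:z_{(u,\sigma)}\ge\beta\}$ index the misclassified selection examples, so
$$\sum_u|S_u|\le2\alpha M^2.\tag{5}$$

**Claim 3.2.** *Each window $W$ has a distribution $\pi_W$ on its legal labelings such that $|\Pr_{\pi_W}[Y_u=\sigma]-z_{(u,\sigma)}|\le3\beta$ for all its coordinates $(u,\sigma)$.*

*Proof.* The window examples state that $\min_Y\langle a,z-\mathbf 1_Y\rangle\le\beta$ for every $a\in\mathcal N_W$. Taking $a=\pm e^{(u,\sigma)}$ gives $-\beta\le z_{(u,\sigma)}\le1+\beta$. So the entries of $z-\mathbf 1_Y$ on $W$ have magnitude at most $2$.

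Any $a$ supported on $W$ with $\|a\|_1\le1$ can be rounded toward zero to an element of $\mathcal N_W$ within $\ell_1$-distance $\beta$. Hence $\min_Y\langle a,z-\mathbf 1_Y\rangle\le3\beta$ for all such $a$. The minimax theorem gives the required distribution. $\square$

Since $\xi=4\beta|\mathbb F|$, the claim has two consequences.

- **(A)** In any window containing $u$, we have $\Pr[Y_u\notin S_u]\le\xi$.
- **(B)** The probabilities of an event determined by $Y_u$ in two windows containing $u$ differ by at most $2\xi$.

We also use a standard list recovery bound.

**Claim 3.3.** *Let $1\le t\le80\alpha$ be an integer, and let $U_1,\dots,U_M\subseteq\mathbb F$ have total size at most $tM$. Fewer than $4t$ codewords $c$ satisfy $c_i\in U_i$ in at least $M/2$ positions.*

*Proof.* Any $4t$ such codewords would cover at least $2tM-\binom{4t}2\zeta M>tM$ distinct pairs $(i,\sigma)$ with $\sigma\in U_i$. $\square$

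*Lists for most columns.* Call column $j$ *light* if $\sum_i|S_{(i,j)}|\le20\alpha M$. By (5), at least $0.9M$ columns are light.

For a light column, let $\Lambda^j$ be the set of codewords whose $i$-th symbol lies in $S_{(i,j)}$ for at least half of the indices $i$. Claim 3.3 gives $|\Lambda^j|<80\alpha$. By (A) and Markov's inequality, in any window that includes this column, its labeling falls outside $\Lambda^j$ with probability at most $2\xi$.

*Lists for all rows.* Put $S'_{(i,j)}=\{c_i:c\in\Lambda^j\}$ if $j$ is light, and $S'_{(i,j)}=\emptyset$ otherwise. Let $\Lambda_i$ be the set of codewords whose $j$-th symbol lies in $S'_{(i,j)}$ for at least half of the indices $j$. Claim 3.3 gives $|\Lambda_i|<\ell$.

Let $j$ be light. Comparing with the window consisting of column $j$ alone, (B) shows that $\Pr[Y_{(i,j)}\notin S'_{(i,j)}]\le4\xi$ in every window containing $(i,j)$. For row $i$ to fall outside $\Lambda_i$, this event must occur at more than $0.4M$ light positions. So in any window that includes row $i$, its labeling falls outside $\Lambda_i$ with probability at most $10\xi$.

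*An anchor row.* A cell *separates* the list of a line through it if the members of that list have distinct symbols at the cell. On each line with a list, at most $\binom\ell2\zeta M\le M/200$ cells fail to do so.

Hence at least $0.89M^2$ cells lie in a light column and separate both their row list and their column list. Choose a row $i_0$ containing at least $0.89M$ such cells, and let $G$ be the set of their columns.

**Claim 3.4.** *There is $c\in\Lambda_{i_0}$ with the following property. Every window that includes row $i_0$, and whose columns are all light, has a legal labeling in which row $i_0$ equals $c$ and every line belongs to its list.*

*Proof.* In the window consisting of row $i_0$ alone, some $c\in\Lambda_{i_0}$ has probability at least $(1-10\xi)/\ell\ge90\xi$. Fix $j_0\in G$. By (B), the event $Y_{(i_0,j_0)}=c_{j_0}$ has probability at least $88\xi$ in any window under consideration.

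The probability that one of the window's lines falls outside its list is at most $50\xi$. So some legal labeling has $Y_{(i_0,j_0)}=c_{j_0}$ and all lines in their lists. Its row $i_0$ equals $c$, because $(i_0,j_0)$ separates $\Lambda_{i_0}$. $\square$

Call the labelings supplied by Claim 3.4 *anchored*. For $j\in G$, the cell $(i_0,j)$ separates $\Lambda^j$. Column $j$ therefore receives the same codeword $c^j$ in every anchored labeling of a window that includes it.

*Decoding.* For each row $i$, let $G_i$ be the set of $j\in G$ such that $(i,j)$ separates $\Lambda_i$. Then $|G\setminus G_i|\le M/200$.

Take $j,j'\in G_i$ and an anchored labeling of rows $i_0,i$ and columns $j,j'$. Its row $i$ is a member of $\Lambda_i$ with symbol $c^j_i$ in position $j$ and symbol $c^{j'}_i$ in position $j'$. Either condition determines that member uniquely. Consequently there is a single codeword $r^i$ which, for every $j\in G_i$, is the unique member of $\Lambda_i$ with $j$-th symbol $c^j_i$.

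Set the variable in cell $(i,j)$ to true exactly when $r^i_j\ne0$. Consider a clause whose variables lie in rows $i_1,i_2,i_3$. The set $G_{i_1}\cap G_{i_2}\cap G_{i_3}$ is nonempty, so choose $j$ in it. An anchored labeling of rows $i_0,i_1,i_2,i_3$ and column $j$ must assign $r^{i_1},r^{i_2},r^{i_3}$ to the three rows of the clause. This labeling is legal, so our assignment satisfies the clause. As the clause was arbitrary, the formula is satisfiable. $\square$

### 3.2 From the Cube to $\ell_p$ and Proof of Theorem 1.2

Call $E\in\mathbb R^{m\times d}$ a *$g$-embedding* if its rows lie in $\mathbb B_p$ and, for each $z\in[-1,1]^m$, some $w\in\mathbb B_q$ satisfies $Ew=gz$.

**Lemma 3.5.** *There are explicit $g$-embeddings with the following parameters:*

1. *$d=m$ and $g=m^{-1/\bar q}$, when $1<p<\infty$ and $m$ is a power of two;*
2. *$d=2^{k+m/k}$ and $g=1/\sqrt{3k}$, when $p=\infty$ and $k$ is an odd divisor of $m$.*

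*Proof.* For $p\le2$, use the identity matrix.

For $2<p<\infty$, let $H$ be the Walsh–Hadamard matrix with entries $\pm1$. Take $E=m^{-1/p}H$ and $w=g\,m^{1/p-1}H^{\mathsf T}z$. Then $Ew=gz$. Also $\|H^{\mathsf T}z\|_q\le m^{1/q-1/2}\|H^{\mathsf T}z\|_2\le m^{1/q+1/2}$, so $\|w\|_q\le g\sqrt m=1$.

For $p=\infty$, index rows by $(i,l)\in[k]\times[m/k]$ and columns by $(t,s)\in\{\pm1\}^k\times\{\pm1\}^{m/k}$. Let the corresponding entry be $t_is_l$. By convexity it suffices to treat $z\in\{\pm1\}^m$.

Put $s_l(t)=\mathrm{sign}(\sum_it_iz_{(i,l)})$, and let $w$ be the uniform distribution on the $2^k$ columns $(t,s(t))$. By symmetry,
$$(Ew)_{(i,l)}=\mathbf E_t[t_i\,s_l(t)]=z_{(i,l)}\cdot\frac{\mathbf E|t_1+\dots+t_k|}k .$$
The last factor is at least $1/\sqrt{3k}$ by Khintchine's inequality. Scaling $w$ down gives $Ew=gz$. $\square$

*Proof of Theorem 1.2.* We may take $\alpha$ to be an integer. Given a formula, apply Theorem 3.1, adding zero coordinates as required by Lemma 3.5. Let $E$ be a $g$-embedding, and let $\mathcal D$ be the distribution of $(E^{\mathsf T}a,y)$ for $(a,y)\sim\mathcal D_0$.

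The new examples lie in $\mathbb B_p$, and $\langle w,E^{\mathsf T}a\rangle=\langle Ew,a\rangle$. For any $\gamma<g\beta/3$, a satisfiable formula therefore gives $\mathrm{OPT}_\gamma\le\kappa$. An unsatisfiable formula forces every halfspace to have error greater than $2\alpha\kappa$.

We can thus decide the formula by running a proper $(\alpha,1)$-learner with $\epsilon=\alpha\kappa$ and computing the error of its output. Both $1/\epsilon$ and the support size of $\mathcal D$ are $2^{o(n)}$. The total time is $2^{o(n)}$ times a fixed polynomial in $d$ and the learner's running time.

For (a), let $k$ be the largest odd integer with $\beta/(3\sqrt{3k})>\gamma$. Then $k=\Theta(1/\gamma^2)$ is a constant, and $d\le2^{O(\gamma^2n)+k+1}$. A learner with running time $O(d^{c/\gamma^2})\mathrm{poly}(1/\epsilon)$ decides 3SAT in time $2^{O((c+\gamma^2)n)+o(n)}$, where the constant in $O(\cdot)$ depends only on $\alpha$. For small enough $c$ and $\gamma_0$, this contradicts the randomized ETH.

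For (b), take $\gamma=(\beta/4)m^{-1/\bar q}$. Then $d=O(n)$ and $\gamma^{-\bar q}=O(n)$. A learner with running time $2^{c/\gamma^{\bar q}}\mathrm{poly}(d/\epsilon)$ decides 3SAT in time $2^{O(cn)+o(n)}$. This is again a contradiction for small enough $c$. $\square$

## 4 Conclusions and Open Problems

For every $1<p\le\infty$, robust agnostic learning of halfspaces is possible with an exponent nearly linear in $1/\gamma$. Under the randomized ETH, proper learning requires an exponent that is at least quadratic, whatever the constant approximation ratio and whether or not the output must be robust.

Two questions remain. First, we do not know the optimal improper exponent for a fixed ratio $\alpha>1$, since Remark 1.3 applies only as $\alpha$ approaches one. Second, our reduction uses $\epsilon=2^{-\tilde O(\sqrt n)}$, so it does not exclude learners with an arbitrary dependence on $1/\epsilon$. It would be interesting to derive equally tight bounds from ETH for constant $\epsilon$.
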